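# The Price of Obfuscating Multi-Agent Action Models with Idle Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who watches a team execute sequential plans can learn a safe action model from polynomially many trajectories. Extensions to concurrent execution assume that the team does not try to hide its model. We study how much a team can hide just by renaming its NO-OPs, which changes no state and lengthens no plan.

Take any grounded MA-STRIPS domain with $k$ agents, $N$ actions and $F$ fluents, and any distribution of sequential plans for nontrivial problems that visits no state with probability above $2^{-h}$. Let $r=\log_2(2F/h)$. Suppose each agent has $B$ names for doing nothing, where $B\ge (NF)^2$ and $(k-1)\log_2 B\le h$. Then the team can force every safe learner that is not told which names are idle to observe $B^{\Omega(k/r)}$ steps before it solves half of the problems. This holds even if the learner may be unsafe with probability $1/4$.

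For $k\ge r+1$, the exponent is optimal up to a constant factor. We construct such a distribution on which a polynomial-time macro-action learner overcomes every renaming with $B^{O(k/r)}$ observations. The lower bound extends to lifted domains over a fixed set of objects with static identifiers.

## Introduction

Robots in a warehouse or vehicles in a delivery fleet act in view of parties that do not have their action model. Such a party may try to learn the model from what it sees and then plan with it. The Safe Action Model Learning (SAM) algorithms (Stern and Juba 2017; Juba, Le, and Stern 2021) do this with a strong guarantee: no plan found with the learned model can fail. For sequential plans in a grounded domain, the number of trajectories they need is polynomial in the size of the domain.

The MA-SAM paper (Anonymous n.d.; see also Mordoch et al. n.d.) extends this approach to agents that act concurrently and independently. Its first algorithm, MA-SAM, cannot separate two actions that always occur together. Its second, MA-SAM$^+$, responds by executing such actions together as a macro action. Its experiments show fast learning even when dummy actions are inserted at random. The paper names privacy as one reason that agents withhold their models, yet it assumes that they make no attempt at obfuscation. We ask how far its approach can be taken without that assumption.

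The lower bounds that we know of do not answer this question, because each builds its own hard domain. Theorem 2 of the MA-SAM paper gives a bound proportional to the number of joint actions, for domains in which joint actions behave in unrelated ways. Mordoch et al. (2024) build a hard domain from conditional effects. Earlier, Kivinen (1995) proved exponential bounds for simple Boolean classes in the reliable learning model of Rivest and Sloan (1988). A team that wants privacy, however, does not choose its domain or its tasks. Work on obfuscation has instead changed the agent's behavior, in order to hide its goal (Keren, Gal, and Karpas 2016; Kulkarni, Srivastava, and Kambhampati 2019) or to degrade behavior cloning (Zhan, Tiomkin, and Abbeel 2020).

In this work, the domain, the problems and the sequential plans are all given. The team chooses only the name under which each idle agent does nothing. We obtain three results.

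1. If the min-entropy of the initial state is linear in $F$, and $k\le F$, then a simple random choice of names makes safe learning exponentially expensive in $k$ (Theorem 1).
2. If no state is visited with probability above $2^{-h}$, a team that knows the distribution of initial states can force $B^{\Omega(k/r)}$ observations, where $r=\log_2(2F/h)$. This requires $B\ge(NF)^2$ and $(k-1)\log_2B\le h$ (Theorem 2).
3. In the same range, and for $k\ge r+1$, no larger exponent holds for all such distributions, up to a constant factor (Theorem 3).

In this range, when $h$ is linear in $F$, safe learning therefore costs a fixed power of the number of joint actions. Such a cost needs neither interacting actions nor a specially designed domain.

## Background and Problem Definition

We use grounded MA-STRIPS (Brafman and Domshlak 2008) with $F\ge2$ fluents, $k\ge2$ agents and $N$ actions in total. A *state* contains one literal of each fluent. A set of literals $Q$ *holds* in a state $s$ if $Q\subseteq s$. An *action model* gives each action $a$ a set of preconditions and a set of effects $\mathrm{eff}(a)$.

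A *joint action* $\hat a$ assigns to each agent one of its actions or NO-OP. We write $b\in\hat a$ for its constituents other than NO-OP. Actions are independent, so the preconditions and effects of $\hat a$ are the unions of those of its constituents. It is applicable when its preconditions hold and its effects are consistent. A *problem* $(I,G)$ consists of an initial state and a set of goal literals. A trajectory is a sequence of *steps* $\langle s,\hat a,s'\rangle$, with *pre-state* $s$ and *post-state* $s'$. Logarithms are to base 2.

**Definition 1 (Workload).** A workload $W$ is a distribution over problems $(I,G)$ with $G\not\subseteq I$, each paired with a trajectory that solves it and has one acting agent per step. We write $L<\infty$ for the expected number of steps, and $\mu(Q)$ for the probability that $Q$ holds in $I$. The workload is *$h$-diffuse* if every state occurs as a pre-state of the trajectory with probability at most $2^{-h}$.

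Necessarily $h\le F$. Throughout, $h\ge1$ and
$$r=\log(2F/h)\ge 1 .$$

**Definition 2 (Disguise).** A *$B$-disguise* gives each agent $B$ new actions, called *aliases*, which have no preconditions and no effects. It also specifies a rule that replaces some NO-OPs of a trajectory by aliases. The rule may be randomized and may depend on $W$. It is applied to each trajectory independently.

A *solver* receives the names of the fluents, agents and actions, $m\ge1$ independent solved problems with their trajectories, and a new problem. It returns a joint action plan or abstains. It may be randomized and computationally unbounded.

**Definition 3 (Safe solver).** A solver is *$\delta$-safe* if it returns an invalid plan with probability at most $\delta$. This must hold for every action model over the given names, every distribution of solved problems in that model, and every new problem.

A learned model is *safe* if every joint action that it permits is really applicable and has the predicted outcome. Planning with a model that is safe with probability $1-\delta$ gives a $\delta$-safe solver, so our lower bounds cover all such learners. A solver *succeeds* if it returns a valid plan. The probability of success is taken over the disguised trajectories, an independent problem from $W$, and the solver's coins.

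**Definition 4 (Price of obfuscation).** For a given disguise, take the least $m$ for which some $1/4$-safe solver succeeds with probability at least $1/2$. Then $\mathrm{price}(W,B)$ is the largest value of $mL$ over all $B$-disguises.

The price thus counts observed steps. Our baseline is *SAM over joint actions*, which treats every observed joint action as a separate action. Its learned preconditions are the literals common to its pre-states, and its learned effects are its observed changes. The following is a form of the bound of Stern and Juba (2017).

**Observation 1.** If at most $J$ distinct joint actions can occur in the trajectories, then SAM over joint actions is $0$-safe and fails with probability at most $2FJ/(m+1)$.

Without a disguise, $J\le N$. If aliases were inserted as separate steps, we would have $J\le N+kB$, and learning would remain polynomial. Obfuscation by aliases therefore needs concurrency, which allows $J$ to be as large as $N(B+1)^{k-1}$.

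**Assumptions** States and action names are observed without error. The solver recognizes NO-OP itself, but has no trusted information about which other names are idle. Idle agents know the current state and the action that their teammate is performing. All proofs are in the supplementary material.

## Obfuscation by Reporting

An alias that is only ever used alongside an action $a$ might be the real cause of the effects of $a$. An alias that is only ever used when $Q$ holds might require $Q$. Our disguises create both doubts at once. The first obliges a safe solver to execute the aliases along with $a$, and the second prevents it from doing so in new states.

**Definition 5 (Reporting disguise).** In a reporting disguise, every alias $b$ that is used has a *label* $(a_b,Q_b)$. It appears only in steps where the original action is $a_b$ and $Q_b$ holds in the pre-state. The *report* of a step is the union of the sets $Q_b$ over its aliases.

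**Lemma 1.** Fix a reporting disguise. Let $p$ be the probability that some step in the $m$ trajectories has a report that holds in the initial state of the new problem. Every $\delta$-safe solver succeeds with probability at most $\delta+p$.

For example, with $F$ idle agents, each can report one fluent. A $0$-safe solver then solves no problem whose initial state it has not already seen. A smaller team can report a sample of the state.

**Theorem 1.** Let $W$ be a workload in which no initial state has probability above $2^{-h}$. In each step, let every idle agent independently report the current literal of a uniformly random fluent. This is a $2NF$-disguise, under which every $\delta$-safe solver succeeds with probability at most
$$\delta+mL\left(2^{-h/2}+\exp\Big(-\frac{(k-1)h}{16rF}\Big)\right).$$

This disguise needs no knowledge of the workload. It is weak when $h\ll F$, because a random fluent then usually tells the observer nothing new.

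## Reporting Surprising Literals

A team that knows $\mu$ can choose to report literals that are unlikely given what it has reported so far. Each such literal halves the probability that the report holds in a new initial state. This is the halving idea of Littlestone (1988), which Wigderson and Yehudayoff (2016) use for partial identification. Our count of the states with few such literals follows an argument of Nisan and Zuckerman (1996).

**Packing literals into aliases** An agent cannot have an alias for every large set of literals. We therefore split the fluents into consecutive blocks of $\beta$ fluents, the last possibly shorter. Each alias reports $t$ literals from a single block. Algorithm 1 looks for $c$ such sets and discards any incomplete set at the end of a block.

**Algorithm 1: Report$(s)$, with parameters $\beta,t,c$**

```
 1: C ← ∅;  list ← ()
 2: for every block, in order do
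 3:     Q ← ∅
 4:     for every fluent f of the block, in order do
 5:         ℓ ← the literal of f minimizing μ(C ∪ Q ∪ {ℓ})   ▷ ties: ℓ = f
 6:         if ℓ ∈ s then add ℓ to Q                         ▷ f is a surprise
 7:         if |Q| = t then
 8:             append Q to list;  C ← C ∪ Q;  Q ← ∅
 9:             if list has c entries then return list
10: return the empty list                                    ▷ failure
```

In a step with pre-state $s$ and action $a$, the $j$-th idle agent uses the alias labelled $(a,Q_j)$, where $Q_j$ is the $j$-th returned set. The remaining idle agents keep NO-OP.

**Theorem 2.** Let $W$ be any $h$-diffuse workload, in any domain. Suppose $B\ge(NF)^2$ and $(k-1)\log B\le h$. With suitable parameters, Algorithm 1 defines a deterministic $B$-disguise under which every $\delta$-safe solver succeeds with probability at most
$$\delta+2mL\,B^{-(k-1)/(100r)} .$$

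As an example, consider Logistics on a fixed connected map with $q\ge2$ places, $k$ trucks and $n$ packages. Origins and destinations are independent and uniform, conditioned on some package having to move. The packages are delivered one at a time in a fixed order. While one is being served, the earlier ones are at their destinations and the later ones are at their origins. A given state is therefore visited with probability at most $2nq^{1-n}$.

Here $h=\Omega(n)$ and $F,N=O(nk)$, so $r=O(\log k)$. With $B=(NF)^2$ and $k$ up to a small multiple of $n/\log n$, Theorem 2 forces $n^{\Omega(k/\log k)}$ observed steps. The same plans without aliases need only $O(n^2k^2)$ trajectories.

## Learning with Macro Actions under Obfuscation

The idle agents display about $k\log B$ bits in each step, and the exponent in Theorem 2 is smaller by a factor of order $r$. We show that this loss is unavoidable. The learner, Algorithm 2, is a polynomial-time simplification of MA-SAM$^+$. It keeps one macro action per observed step and, as MA-SAM$^+$ does, turns undetermined effects into preconditions.

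**Algorithm 2: Macro Replay**

```
1: for every action b do
2:     pre(b)  ← the literals true in the pre-state of every step containing b
3:     post(b) ← the literals true in the post-state of every step containing b
4: for every observed step ⟨s, â, s'⟩ do
5:     Δ ← s' \ s
6:     output the macro action â with effects Δ and
           preconditions  ⋃_{b ∈ â} ( pre(b) ∪ (post(b) \ Δ) )
```

**Observation 2.** Algorithm 2 returns a safe model in every domain with independent actions.

**Theorem 3.** For all integers $k\ge2$, $B\ge1$ and $1\le h\le F-1$, and every $0<\epsilon\le1/2$, there is a domain with $F$ fluents, $k$ agents and one action, and an $h$-diffuse workload of one-step plans, with the following property. Under every $B$-disguise, planning with Algorithm 2 succeeds with probability at least $1-\epsilon$ after
$$m=(kBF/\epsilon)^{O(1+k/r)}$$
trajectories. The constant in the exponent is absolute.

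The initial states of this workload form a mixture of many $h$-dimensional subcubes. There are far more subcubes than aliases, so the learned precondition of an alias can rarely constrain more than a few free fluents of the current subcube. The team may still choose those few constraints adversarially. We handle this with the DNF sparsification theorem of Lovett, Wu, and Zhang (2020).

**Corollary 1.** Suppose $B\ge(NF)^2$ and $(k-1)\log B\le h$.

1. Every $h$-diffuse workload satisfies
$$\tfrac18 B^{(k-1)/(100r)}\ \le\ \mathrm{price}(W,B)\ \le\ 4FNL\,(B+1)^{k-1}.$$
2. If also $k\ge r+1$ and $h\le F-1$ is an integer, then some $h$-diffuse workload in a one-action domain has $\mathrm{price}(W,B)\le B^{O(k/r)}$.

In the range of part 2, the price that can be guaranteed for all $h$-diffuse workloads is thus $B^{\Theta(k/r)}$. Two cases illustrate the corollary.

- If $h=\Omega(F)$ and $L\le B$, every such workload has price $B^{\Theta(k)}$. Against the disguise of Theorem 2, no safe learner improves on SAM over joint actions by more than a constant power.
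- If $h=\lfloor\sqrt F\rfloor$ and $B$ is polynomial in $F$, the guaranteed price is $2^{\Theta(k)}$. A team of $\omega(\log F)$ agents can then force a superpolynomial cost on every such workload, and a team of $O(\log F)$ agents cannot.

## Discussion

**Lifted Domains** A lifted learner considers only the actions whose parameters include the objects of a changed literal. This gives no protection when objects can be told apart. Suppose all problems share a set of $n$ objects. Say that the objects are *tagged* if $\lceil\log n\rceil$ additional static unary predicates give them distinct binary identifiers, the same in every problem. Let $F$ and $N$ count the original grounded fluents and actions.

**Corollary 2.** With tagged objects, Theorems 1 and 2 hold for solvers that are $\delta$-safe only over lifted models. Each alias becomes one lifted action, used with an injective binding. In Theorem 1, its arity is at most one plus the largest action arity plus the largest predicate arity.

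Note that the number of lifted aliases grows with the number of objects.

**Solvable Problems** The proof of Lemma 1 uses a model in which the new problem has no solution. This is not essential.

**Observation 3.** Suppose the disguise has two further aliases that are never used. Then Lemma 1 holds, with $2\delta$ in place of $\delta$, for solvers that are $\delta$-safe only on solvable problems.

**Limitations** Our bounds concern what an observer can guarantee. They do not stop it from guessing the real model or from using trusted prior knowledge. Algorithm 1 evaluates $\mu$, which may be expensive. The workload of Theorem 3 depends on $k$, $B$ and $\epsilon$, and other workloads may have a higher price. We have not optimized constants.

## Conclusion

We studied safe learning from a team that renames its NO-OPs. In the parameter range of Corollary 1, renaming raises the cost of safe learning to $B^{\Omega(k/r)}$ on every diffuse workload, and for $k\ge r+1$ this exponent is best possible up to a constant factor. Two questions remain open: the right exponent when $(k-1)\log B>h$, and whether an efficient team that can only sample from $\mu$ can match Theorem 2.

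## References

Anonymous. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Observations. Manuscript.

Brafman, R. I.; and Domshlak, C. 2008. From One to Many: Planning for Loosely Coupled Multi-Agent Systems. In *ICAPS*, 28–35.

Juba, B.; Le, H. S.; and Stern, R. 2021. Safe Learning of Lifted Action Models. In *KR*, 379–389.

Keren, S.; Gal, A.; and Karpas, E. 2016. Privacy Preserving Plans in Partially Observable Environments. In *IJCAI*.

Kivinen, J. 1995. Learning Reliably and with One-Sided Error. *Mathematical Systems Theory*, 28: 141–172.

Kulkarni, A.; Srivastava, S.; and Kambhampati, S. 2019. A Unified Framework for Planning in Adversarial and Cooperative Environments. In *AAAI*.

Littlestone, N. 1988. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2: 285–318.

Lovett, S.; Wu, K.; and Zhang, J. 2020. Decision List Compression by Mild Random Restrictions. In *STOC*. arXiv:1909.10658.

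Mordoch, A.; Karat, O.; Shmilovich, L.; Benyamin, Y.; Juba, B.; and Stern, R. n.d. Safe Learning of Multi-Agent Action Models from Concurrent Joint Action Observations. *Journal of Artificial Intelligence Research*. jair.org/index.php/jair/article/view/20494.

Mordoch, A.; Scala, E.; Stern, R.; and Juba, B. 2024. Safe Learning of PDDL Domains with Conditional Effects – Extended Version. arXiv:2403.15251.

Nisan, N.; and Zuckerman, D. 1996. Randomness Is Linear in Space. *Journal of Computer and System Sciences*, 52(1): 43–52.

Rivest, R. L.; and Sloan, R. 1988. Learning Complicated Concepts Reliably and Usefully. In *AAAI*.

Stern, R.; and Juba, B. 2017. Efficient, Safe, and Probably Approximately Complete Learning of Action Models. In *IJCAI*, 4405–4411.

Wigderson, A.; and Yehudayoff, A. 2016. Population Recovery and Partial Identification. *Machine Learning*, 102(1): 29–56.

Zhan, A.; Tiomkin, S.; and Abbeel, P. 2020. Preventing Imitation Learning with Adversarial Policy Ensembles. arXiv:2002.01059.

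## Supplementary Material

### Two Estimates

If an event has probability $q$, the probability that it occurs in a new sample and in none of $m$ earlier independent samples is
$$q(1-q)^m\le \frac1{m+1}.\tag{1}$$

Next, set $d=h/(16r)$. Then $F/d=8r2^r$. Since $r\ge1$,
$$\log(eF/d)=\log(8e)+\log r+r\le 7r.\tag{2}$$
The standard bound on binomial sums, which is valid for real $0<d\le F$, gives
$$\sum_{j\le d}\binom Fj\le (eF/d)^d\le 2^{7rd}\le 2^{h/2}.\tag{3}$$

### Proof of Observation 1

An observed joint action is an ordinary STRIPS action, so the learned model is safe (Stern and Juba 2017). Draw the new problem together with its trajectory. For each joint action $\hat a$ and literal $\ell$, consider the event that a trajectory executes $\hat a$ while $\ell$ is false. There are at most $2FJ$ such events.

By (1), except with probability $2FJ/(m+1)$, each of these events that occurs in the new trajectory has occurred before. In that case every step of the new trajectory uses an observed joint action whose learned preconditions hold. By safety, the trajectory is valid in the learned model, so a complete planner finds a plan. ∎

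### Proof of Lemma 1

Fix the new problem $(I,G)$. Define a model $M_I$ over the same names as follows.

- Every original action keeps its preconditions and has no effects.
- An alias labelled $(a,Q)$ has preconditions $Q$. If $Q\not\subseteq I$, its effects are the real effects $\mathrm{eff}(a)$. If $Q\subseteq I$, it has no effects.
- Unused aliases have no preconditions and no effects.

In $M_I$, every action that is applicable in $I$ has no effects. No plan leaves $I$, and $G\not\subseteq I$, so every plan for $(I,G)$ is invalid in $M_I$.

Now take a disguised step $\langle s,\hat a,s'\rangle$, with original action $a$, whose report does not hold in $I$. All preconditions of $\hat a$ in $M_I$ hold in $s$. Each constituent has effects $\emptyset$ or $\mathrm{eff}(a)$, and at least one alias has effects $\mathrm{eff}(a)$. The joint effects are therefore $\mathrm{eff}(a)$, and the step is valid in $M_I$.

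Call a trajectory *good* if none of its reports holds in $I$. Let $p_I$ be the probability that some of the $m$ trajectories is not good, and suppose $p_I<1$. Conditioned on all being good, the trajectories are independent draws from one distribution of solved problems of $M_I$. By Definition 3, applied to $M_I$ and that distribution, the solver then returns a plan with probability at most $\delta$.

So the solver succeeds on $(I,G)$ with probability at most $\delta+p_I$. This is trivially true when $p_I=1$. Averaging over the new problem gives $\delta+p$. ∎

### Proof of Theorem 1

There are $2NF$ labels $(a,\{\ell\})$. Fix a pre-state $s$. If $I$ differs from $s$ on $j$ fluents, the report holds in $I$ with probability $(1-j/F)^{k-1}$. By (3), at most $2^{h/2}$ states have $j\le d$, so $I$ is one of them with probability at most $2^{-h/2}$.

The report therefore holds in $I$ with probability at most $2^{-h/2}+e^{-(k-1)d/F}$. The expected number of observed steps is $mL$. A union bound and Lemma 1 finish the proof. ∎

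### Proof of Theorem 2

Set
$$u=\frac{(k-1)\log B}{100r},\qquad t=\Big\lceil\frac{\log B}{100r}\Big\rceil,\qquad c=\Big\lceil\frac ut\Big\rceil,\qquad \beta=\Big\lceil\frac{2tF}{d}\Big\rceil .$$
Since $0<u/t\le k-1$, we have $1\le c\le k-1$, so there are enough idle agents. We also have
$$t-1<u,\qquad t(c-1)<u\le tc,\qquad u\le \frac{h}{100r}\le \frac d4. \tag{4}$$

**There are at most $B$ labels.** If $t=1$, there are at most $2NF\le(NF)^2\le B$. If $t\ge2$, then $t\le(\log B)/(50r)$. Using $\beta\le3tF/d$ and (2), the number of consistent sets of $t$ literals in one block is at most
$$2^t\binom\beta t\le\Big(\frac{2e\beta}{t}\Big)^t\le\Big(\frac{6eF}{d}\Big)^t\le2^{10rt}\le B^{1/5}.$$
There are at most $F$ blocks, so there are at most $NFB^{1/5}\le B$ labels. Each agent receives one alias per label.

**Successful reports rarely hold.** The two values compared in line 5 sum to $\mu(C\cup Q)$. Each literal added in line 6 therefore at least halves $\mu(C\cup Q)$. Each execution of line 8 then reduces $\mu(C)$ to at most $2^{-t}$ times its previous value. If the algorithm returns in line 9, the report is $C$, and $\mu(C)\le2^{-tc}\le2^{-u}$.

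**Few states fail.** A failing run scans every fluent. It executes line 8 at most $c-1$ times, and it discards at most $t-1$ surprises per block. There are $\lceil F/\beta\rceil\le d/(2t)+1$ blocks. By (4), its number of surprises is at most
$$t(c-1)+(t-1)\Big(\frac d{2t}+1\Big)\le u+\frac d2+u\le d .$$

The set of surprising fluents of a failing run determines $s$. Indeed, given this set we can repeat the run. The literal $\ell$ in line 5 depends only on the earlier part of the run. The state contains $\ell$ if $f$ is in the set, and contains its negation otherwise. By (3), at most $2^{h/2}$ states fail.

**Conclusion.** Since $W$ is $h$-diffuse, a trajectory has a failing pre-state with probability at most $2^{-h/2}\le2^{-u}$. The probability that one of its successful reports holds in an independent initial state is at most $L2^{-u}$. Since $L\ge1$, we obtain $p\le2mL2^{-u}$, and Lemma 1 applies. ∎

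### Proof of Observation 2

Consider the macro action made from $\langle s,\hat a,s'\rangle$. The real preconditions of each $b$ lie in $\mathrm{pre}(b)$. Observed joint actions have consistent effects, so the real effects of each $b$ lie in $\mathrm{post}(b)$. The real effects $E$ of $\hat a$ are thus consistent and satisfy
$$\Delta\subseteq E\subseteq\bigcup_{b\in\hat a}\mathrm{post}(b).$$
In a state that satisfies the learned preconditions, $\hat a$ is applicable and every literal of $E\setminus\Delta$ already holds. Applying $E$ and applying $\Delta$ therefore give the same state. ∎

### Proof of Theorem 3

A *term* is a conjunction of literals, which we identify with the set of points that satisfy it. Its *width* is its number of literals. We write $\lambda$ for the uniform measure on $\{0,1\}^h$. We use the following published result, specialized from decision lists to DNFs.

**Fact (Lovett, Wu, and Zhang 2020, Theorems 1.1 and 2.2).** For $w\ge1$ and $0<\zeta<1$, there is $S=\big(2+\frac1w\log\frac1\zeta\big)^{O(w)}$ with the following property. Every family of terms of width at most $w$ has a subfamily of at most $S$ terms whose union misses at most $\zeta$ of the measure of the whole union.

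In particular, $S\le2^{O(w)}\zeta^{-O(1)}$.

**Lemma 2.** Let $x$ be uniform in $\{0,1\}^h$, and let $T$ be a random term that may depend on $x$ arbitrarily. Suppose that, with probability at least $1-\tau$, the term $T$ contains $x$ and has width at most $w$. Let $\eta=\zeta^2/S$. Then the set $Y=\{y:\Pr[y\in T]<\eta\}$ has $\lambda(Y)\le\tau+3\zeta$.

*Proof.* Call a term $T'$ of width at most $w$ *light* if $\lambda(T'\cap Y)<\zeta/S$. Let $U$ be the union of all light terms. By the Fact, $\lambda(U\cap Y)\le S\cdot\zeta/S+\zeta=2\zeta$.

Suppose $\lambda(Y)>\tau+3\zeta$. Then with probability greater than $\zeta$, the point $x$ lies in $Y\setminus U$, and $T$ contains $x$ and has width at most $w$. Such a $T$ is not light, because $x\notin U$. Hence $\mathbb E\,\lambda(T\cap Y)>\zeta^2/S=\eta$. However,
$$\mathbb E\,\lambda(T\cap Y)=2^{-h}\sum_{y\in Y}\Pr[y\in T]\le\eta,$$
which is a contradiction. ∎

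**Lemma 3.** Let $n=F-1$, $0<\gamma<1$, $v=\lceil 3\log(1/\gamma)/r\rceil$ and $Z=\lceil F/\gamma^2\rceil$. There are $h$-dimensional subcubes $X_1,\dots,X_Z$ of $\{0,1\}^n$, with sets of free coordinates $R_1,\dots,R_Z$, such that the following holds. If $i$ is uniform and $x$ is uniform in $X_i$, then every term $P$ satisfies
$$\Pr\big[x\in P\text{ and }P\text{ mentions at least }v\text{ coordinates of }R_i\big]\le2\gamma .$$

*Proof.* Choose the subcubes independently. For each, choose a uniform set $R$ of $h$ coordinates and fix the other coordinates uniformly at random. A uniform point of such a random subcube is uniform in $\{0,1\}^n$ and independent of $R$.

Inconsistent terms contain no point, so fix a consistent term $P$ of width $j$. For one random subcube, the event has probability $2^{-j}$ times the probability that $R$ contains at least $v$ coordinates of $P$. This is zero if $j<v$, so it is at most $2^{-v}$. It is also at most
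$$2^{-j}\binom jv(h/n)^v\le(h/n)^v .$$
Since $F\le2n$, we have $r\le2+\log(n/h)\le3\max\{1,\log(n/h)\}$. The smaller of the two bounds is therefore at most $2^{-vr/3}\le\gamma$.

The probability in the lemma is thus an average of $Z$ independent random variables in $[0,1]$, each with mean at most $\gamma$. By Hoeffding's inequality, it exceeds $2\gamma$ with probability at most $e^{-2Z\gamma^2}\le e^{-2F}$. There are $3^n$ consistent terms and $3^ne^{-2F}<1$, so a suitable choice of subcubes exists. ∎

**The workload.** Let $K=kB+1$, $\zeta=\epsilon/6$ and $\gamma=\zeta/(2K)$. Take $v$, $Z$ and the subcubes from Lemma 3. Set $w=kv$, and take $\eta$ from Lemma 2.

The domain has $n$ static fluents and one further fluent $g$. Its only action belongs to agent 1, has no preconditions, and has effect $g$. To draw a problem, choose $i$ uniformly and then $x$ uniformly in $X_i$. The initial state is $(x,\neg g)$, the goal is $g$, and the plan is the single action. This workload is $h$-diffuse.

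Fix any $B$-disguise. There are $K$ actions including aliases. Every step changes only $g$, so $\mathrm{post}(b)\setminus\{g\}\subseteq\mathrm{pre}(b)$ for every observed $b$. The macro action for an observed $\hat a$ therefore has effect $g$ and preconditions $\bigcup_{b\in\hat a}\mathrm{pre}(b)$. We split the trajectories into two groups for the analysis.

**The first group.** Let $P_b$ be the value of $\mathrm{pre}(b)$ computed from the first $m_1=\lceil2FK/\zeta\rceil$ trajectories. If $b$ has not appeared, $P_b$ contains all literals. Call a further sample $(i,x,\hat a)$ *tame* if, for every $b\in\hat a$,

(a) $P_b$ holds in $(x,\neg g)$, and

(b) $P_b$ mentions fewer than $v$ fluents of $R_i$.

If (a) fails, then some action is executed while some literal is false, and this pair did not occur in the first group. By (1), this has probability at most $2FK/(m_1+1)\le\zeta$.

For every fixed first group, Lemma 3 applies to the static part of each of the $K$ sets $P_b$. It shows that (a) holds while (b) fails with probability at most $2\gamma K=\zeta$.

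Let $\tau_i$ be the probability that a sample is not tame, given the first group and given $i$. The expectation of $\tau_i$, over the first group and a uniform $i$, is at most $2\zeta$.

**The second group.** Fix the first group and an index $i$, and identify $X_i$ with $\{0,1\}^h$. For a sample with index $i$, let $T$ be the set of $y\in X_i$ such that $\bigcup_{b\in\hat a}P_b$ holds in $(y,\neg g)$. This is a term, possibly inconsistent. If the sample is tame, then $T$ contains $x$ and has width at most $kv=w$.

By Lemma 2, all but a $\tau_i+3\zeta$ fraction of the points $y\in X_i$ have the following property: one further sample has index $i$ and satisfies $y\in T$ with probability at least $\eta/Z$. Learned preconditions only shrink as trajectories are added. So whenever such a sample occurs, its final macro action solves the problem that starts in $(y,\neg g)$.

Take $m_2=\lceil(Z/\eta)\ln(1/\zeta)\rceil$ further trajectories. Each such $y$ then remains unsolved with probability at most $\zeta$. Averaging over the first group and the new problem, the failure probability is at most $2\zeta+3\zeta+\zeta=\epsilon$.

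**The number of trajectories.** The quantities $m_1$, $Z$, $1/\zeta$ and $1/\gamma$ are polynomial in $kBF/\epsilon$. Since $r\le\log(2F)$,
$$2^w\le2^k\gamma^{-3k/r}\le(2F)^{k/r}\gamma^{-3k/r}.$$
Also $1/\eta\le2^{O(w)}\zeta^{-O(1)}$. Hence $m_1+m_2\le(kBF/\epsilon)^{O(1+k/r)}$. ∎

### Proof of Corollary 1

With $\delta=1/4$ and success probability at least $1/2$, Theorem 2 gives $mL\ge\frac18B^{(k-1)/(100r)}$. The upper bound in part 1 is Observation 1 with $J=N(B+1)^{k-1}$ and $m=4FJ$.

For part 2, apply Theorem 3 with $\epsilon=1/2$. Its solver is $0$-safe by Observation 2, and $L=1$. We have $k\le h+1\le F$ and $F^2\le B$, so $kBF/\epsilon\le2B^2$. Finally, $1+k/r\le2k/r$. ∎

### Proof of Corollary 2

Replace an alias labelled $(a,Q)$ by a lifted action with no preconditions and no effects. It has one parameter for each distinct object among the idle agent, the objects of $a$ and the objects of $Q$. The disguise uses only the binding to those objects, which is injective. This gives the arity bound.

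It remains to express $M_I$ as a lifted model. Remove the effects of every original lifted action. Give each lifted alias the preconditions $Q$, together with the identifier of the intended object for each parameter. Give it the effects $\mathrm{eff}(a)$ if $Q\not\subseteq I$. All these literals mention only objects bound to its parameters.

Identifiers never change, so only the intended grounding is ever applicable. The proof of Lemma 1 now applies unchanged, and so do the bounds on $p$ in Theorems 1 and 2. ∎

### Proof of Observation 3

Let $e_1$ and $e_2$ be the unused aliases. Obtain $M_I^1$ from $M_I$ by giving $e_1$ the effects $G$ and giving $e_2$ the preconditions $G$. Obtain $M_I^2$ by exchanging their roles. The problem $(I,G)$ is solvable in both models, and good trajectories are valid in both.

In either model, the state remains $I$ until the first step that contains $e_1$ or $e_2$, so a valid plan must have such a step. That step cannot contain $e_2$ in $M_I^1$, and it cannot contain $e_1$ in $M_I^2$. No plan is therefore valid in both models. Conditioned on all trajectories being good, the solver returns a plan with probability at most $2\delta$. The rest of the proof of Lemma 1 is unchanged. ∎
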